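\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1.00in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Consistency of Mean-Field Stackelberg Optimality Systems:\\ A Short Proof for Regular Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a Stackelberg game with one leader and many followers, the mean-field limit can be taken before, between or after the two optimizations.
Herty, Steffensen and Th\"unen showed by formal computations that the three resulting optimality systems are equivalent if the followers' multiplier has zero variance given their state.
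We give a short proof by characteristics that needs no moment equations.
It is rigorous for smooth data, an initial density, and compactly supported solutions with smooth potentials and conditional means, the equations for the potentials being imposed on the support of the population.
It also constructs the multipliers of each system from those of the others.
\end{abstract}

\section{Introduction}

In a Stackelberg game one player, the leader, commits to a decision and the other players respond to it~\cite{Stackelberg}.
Electricity prices and road tolls are typical examples.
In both, the followers are so numerous that it is natural to describe them by a density.
First-order conditions for such a model result from three operations, which can be ordered in the three ways shown in Table~\ref{Tab:Options}.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
 & first & second & third\\
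\midrule
Option 1 (OOM) & optimize followers & optimize leader & mean-field limit\\
Option 2 (OMO) & optimize followers & mean-field limit & optimize leader\\
Option 3 (MOO) & mean-field limit & optimize followers & optimize leader\\
\bottomrule
\end{tabular}
\caption{The three routes to a mean-field optimality system.}\label{Tab:Options}
\end{table}

The main result of Herty, Steffensen and Th\"unen~\cite[Theorem~3.1]{HST} states that the three systems are equivalent if the followers' multiplier has zero conditional variance, and it relates their multipliers by conditional means.
The proof is formal and has six steps.
It rests on two consistency lemmas for single level problems.
It derives moment equations for a kinetic equation, closes them by the variance condition, and compares them term by term with a differentiated Hamilton--Jacobi equation.

Our proof starts from the observation that a distribution of zero variance is a point mass, so that the population lives on a graph.
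On both levels of the game the consistency relation then comes from one fact: the gradient of a solution of a linear transport equation solves the adjoint ordinary differential equation along each characteristic.
Two short applications of this fact give all the relations of the theorem and show that the leader faces the same problem in Options~2 and~3, which is where the argument in~\cite{HST} ends.
In a third step we match the leader's multipliers in these two options as well, by a first-order Taylor expansion at the graph.

The tools are known.
The fact just mentioned is the classical method of characteristics~\cite[Section~3.2]{Evans}.
It is used to compare particle and continuum adjoints in~\cite[Section~1.1]{BPTT} and in~\cite{CLWY}.
The description of the mean-field multiplier by a conditional mean is due to Herty and Ringhofer~\cite{HR}.
A rigorous first-moment relation for single level problems is given by Burger, Pinnau, Totzeck and Tse~\cite[Proposition~4.8]{BPTT}.
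Maximum principles for measures on the state--costate space appear in~\cite{BFRS,BR}, their formulation by random trajectories in~\cite{AK}, and sensitivity relations in~\cite{BF}.
Representing a variation of a measure by a displacement field is standard~\cite[Chapter~8]{AGS}.
Our contribution is the arrangement of these tools for the two level problem and the expansion~\eqref{Eq:Master}.

As no hypotheses are fixed in~\cite{HST}, we specify a class in which its systems have a meaning.
The data are smooth, the initial distribution has a density, all supports are compact, and the potentials and conditional means are smooth.
As in the proof in~\cite{HST}, equations for potentials are compared on the support of the population.
The result concerns the three limit systems.
It asserts neither the existence of solutions nor the convergence of optimizers as the number of followers grows; for convergence results in stochastic Stackelberg games see~\cite{BHWY}.

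Section~\ref{Sec:2} collects what we need about linear transport.
The game, the theorem and its proof are in Section~\ref{Sec:3}.
Appendix~\ref{Sec:App} recalls where the optimality systems come from and lists the misprints in~\cite{HST} that we correct.

\section{Single Level Problems}\label{Sec:2}

Once the nonlocal terms are evaluated at a given solution, each level of the game consists of a linear continuity equation and a linear transport equation:
\begin{subequations}
\begin{align}
\partial_t\mu+\dv(a\mu)&=0,\label{Eq:Cont}\\
\partial_tS+a\cdot\nabla S&=r.\label{Eq:Transp}
\end{align}
\end{subequations}
We call a function on $[0,T]\times\R^n$ \emph{smooth} if it is jointly continuous together with its spatial derivatives of all orders, and \emph{regular} if its time derivative is smooth too.
A \emph{curve} is a weakly continuous family $\mu(t)$ of distributions supported in a fixed compact set.
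Pairing a curve with a smooth kernel gives a smooth function, by the uniform boundedness principle.
Equations for curves are understood weakly.
Thus~\eqref{Eq:Cont} means $\frac{\mathrm d}{\mathrm dt}\langle\mu,S\rangle=\langle\mu,\partial_tS+a\cdot\nabla S\rangle$ for all regular $S$.
In this section $a$ and $r$ are smooth, and a \emph{characteristic} of $a$ is a solution of $\dot x=a(t,x)$.

\begin{lemma}[Characteristics]\label{Lem:Char}\leavevmode
\begin{enumerate}
\item[(i)] Given an open ball $U$, a time $\tau$ and $\varphi\in C^\infty(\R^n)$, there is a regular $S$ with $S(\tau)=\varphi$ that solves~\eqref{Eq:Transp} on $[0,T]\times U$.
\item[(ii)] If $S$ is regular and the gradient of~\eqref{Eq:Transp} holds along a characteristic $x$, then $p(t)=-\nabla S(t,x(t))$ solves:
\begin{equation}\label{Eq:Adj}
\dot p=-\D a^\top p-\nabla r.
\end{equation}
\item[(iii)] A curve solving~\eqref{Eq:Cont} is the image of $\mu(0)$ under the flow of $a$. In particular, a curve of probability measures solves~\eqref{Eq:Cont} if and only if it is the law of a bounded random characteristic.
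\item[(iv)] If in (iii) $\mu(0)$ is a probability density, then a $C^1$ function that is constant on $\supp\mu(t)$ has zero gradient there.
\end{enumerate}
\end{lemma}

The second lemma concerns the linearized continuity equation.
For a regular vector field $\eta$ we write $\cL_a\eta=\partial_t\eta+\D\eta\,a-\D a\,\eta$.

\begin{lemma}[Displacements]\label{Lem:Disp}
Let $\mu$ be a curve of probability measures solving~\eqref{Eq:Cont}, and let $z$ be a smooth vector field.
A curve $\Phi$ solves:
\begin{equation}\label{Eq:Lin}
\partial_t\Phi+\dv(a\Phi)+\dv(\mu z)=0,\qquad\Phi(0)=0,
\end{equation}
if and only if $\Phi=-\dv(\mu\eta)$ for a regular $\eta$ with $\cL_a\eta=z$ on $\supp\mu(t)$ for all $t$ and $\eta(0)=0$ on $\supp\mu(0)$.
\end{lemma}

\subsection{Proof of Lemmas~\ref{Lem:Char} and~\ref{Lem:Disp}}

Multiply $a$ by a cutoff function equal to one on $U$, and let $X_{t,\tau}$ be the flow of this field from time $t$ to time $\tau$.
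Part (i) holds with:
\[
S(t,x)=\varphi(X_{t,\tau}(x))-\int_t^\tau r(t',X_{t,t'}(x))\dd t'.
\]
Part (ii) is the chain rule: $\dot p+\D a^\top p=-\nabla(\partial_tS+a\cdot\nabla S)$.
For (iii), let $U$ contain all supports and test~\eqref{Eq:Cont} with the above $S$ for $r=0$.
This gives $\langle\mu(\tau),\varphi\rangle=\langle\mu(0),\varphi\circ X_{0,\tau}\rangle$.
The diffeomorphism $X_{0,\tau}$ therefore maps support onto support, so the cutoff is never active on these trajectories.
Conversely, the law of a bounded random characteristic solves~\eqref{Eq:Cont} by the chain rule.
In (iv), $\mu(t)$ has a density by (iii).
On a line parallel to an axis, all but countably many points of the support are accumulation points of it.
Hence each partial derivative vanishes $\mu(t)$-almost everywhere, and on the whole support by continuity.

For Lemma~\ref{Lem:Disp}, let $\eta$ and $S$ be regular. Then:
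\[
\frac{\mathrm d}{\mathrm dt}\int\eta\cdot\nabla S\dd\mu=\int\big[\eta\cdot\nabla(\partial_tS+a\cdot\nabla S)+\cL_a\eta\cdot\nabla S\big]\dd\mu,
\]
which proves sufficiency.
For necessity, solve $\cL_a\eta=z$, $\eta(0)=0$ on $U$; along the flow this is a linear ordinary differential equation.
Then $\Phi+\dv(\mu\eta)$ solves~\eqref{Eq:Cont} with zero initial value and vanishes by (iii).\qed

\section{Stackelberg Game}\label{Sec:3}

The game of~\cite{HST} has a leader with control $v(t)\in\R^{n_L}$ and $N$ followers with states $\xi_i(t)\in\R^{n_F}$ and controls $w_i(t)\in\R^{n_F}$:
\begin{equation}\label{Eq:Game}
\begin{aligned}
\min_v&\ \int_0^T\Big[J^L(v,m)+\frac\beta2|v|^2\Big]\dd t,\qquad m=\frac1N\sum_{i=1}^N\tilde m(\xi_i),\\
\text{s.t.}&\ \min_{w}\ \frac1N\sum_{i=1}^N\int_0^T\Big[F(\xi_i,v)+\frac\gamma2|w_i|^2\Big]\dd t\\
&\ \ \text{s.t.}\ \ \dot\xi_i=\frac1N\sum_{j=1}^NK(\xi_i,\xi_j)+w_i,\qquad\xi_i(0)=\xi_{i,0}.
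\end{aligned}
\end{equation}
Here $\beta,\gamma>0$, $F(\xi,v)=J^F(\tilde m(\xi);v)$ and $K(\xi,\hat\xi)=P(\xi,\hat\xi)(\hat\xi-\xi)$.
The followers' multiplier is $\psi$, and $\zeta=(\xi,\psi)$ evolves with the interaction:
\begin{equation}\label{Eq:G}
G(\zeta,\hat\zeta,v)=\begin{bmatrix}K(\xi,\hat\xi)-\psi/\gamma\\[2pt]
-\nabla_\xi\big[F(\xi,v)+\psi\cdot K(\xi,\hat\xi)+\hat\psi\cdot K(\hat\xi,\xi)\big]\end{bmatrix}.
\end{equation}
The leader's multiplier to $\zeta$ is $\theta=(\theta_1,\theta_2)$.

We write $f(t,\xi,\psi,\theta)$, $g(t,\xi,\psi)$ and $\rho(t,\xi)$ for the distributions called $g^{\mathrm{OOM}}$, $g^{\mathrm{OMO}}$ and $g^{\mathrm{MOO}}$ in~\cite{HST}.
In each option, $m(t)$ is the mean of $\tilde m(\xi)$, the initial distribution of $\xi$ is $\rho_0$, and $\ell(t,\xi)=\nabla_mJ^L(v,m)\cdot\tilde m(\xi)$.
For a kernel $k$ we put $k[\mu](\xi)=\langle\mu,k(\xi,\cdot)\rangle$.

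\paragraph{Option 1.}
The unknowns $(v,f)$ satisfy:
\begin{subequations}\label{Eq:OOM}
\begin{gather}
\partial_tf+\dv_\zeta(bf)-\dv_\theta\big((\D b^\top\theta+\nabla s)f\big)=0,\label{Eq:OOM1}\\
\nabla_vJ^L+\beta v=\int\nabla_v(\theta_2\cdot\nabla_\xi F)\dd f,\label{Eq:OOM2}
\end{gather}
\end{subequations}
with $\theta_2=0$ on $\supp f(0)$ and $\psi=\theta_1=0$ on $\supp f(T)$, where:
\begin{equation}\label{Eq:bs}
b(t,\zeta)=\int G(\zeta,\hat\zeta,v)\dd f(\hat\zeta,\hat\theta),\qquad
s(t,\zeta)=\ell(t,\xi)+\int\hat\theta\cdot G(\hat\zeta,\zeta,v)\dd f(\hat\zeta,\hat\theta).
\end{equation}

\paragraph{Option 2.}
The unknowns $(v,g,\Theta)$ satisfy~\eqref{Eq:OOM2} and:
\begin{subequations}\label{Eq:OMO}
\begin{align}
\partial_tg+\dv(bg)&=0,\label{Eq:OMO1}\\
\partial_t\Theta+b\cdot\nabla\Theta&=s.\label{Eq:OMO2}
\end{align}
\end{subequations}
In~\eqref{Eq:OOM2} and~\eqref{Eq:bs} one now integrates against $g$ and sets $\theta=-\nabla\Theta$.
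The boundary conditions are $\nabla_\psi\Theta=0$ on $\supp g(0)$, $\psi=0$ on $\supp g(T)$, and $\Theta(T,\xi,0)=0$.

\paragraph{Option 3.}
The unknowns $(v,\rho,\Psi,\Phi_1,\Phi_2)$ satisfy:
\begin{subequations}\label{Eq:MOO}
\begin{align}
\partial_t\rho+\dv(u\rho)&=0,\label{Eq:MOO1}\\
\partial_t\Psi+\tfrac1{2\gamma}|\nabla\Psi|^2+B[\rho]&=F,\label{Eq:MOO2}\\
\partial_t\Phi_1+u\cdot\nabla\Phi_1&=s_1,\label{Eq:MOO3}\\
\partial_t\Phi_2+\dv(u\Phi_2)+\dv\big(\rho\,(K[\Phi_2]-\tfrac1\gamma\nabla\Phi_1)\big)&=0,\label{Eq:MOO4}\\
\nabla_vJ^L+\beta v&=\langle\Phi_2,\nabla_vF\rangle,\label{Eq:MOO5}
\end{align}
\end{subequations}
with $\Psi(T)=\Phi_1(T)=0$ and $\Phi_2(0)=0$, where:
\begin{gather*}
u=K[\rho]+\tfrac1\gamma\nabla\Psi,\qquad
B(\xi,\hat\xi)=\nabla\Psi(\xi)\cdot K(\xi,\hat\xi)+\nabla\Psi(\hat\xi)\cdot K(\hat\xi,\xi),\\
s_1=\ell+B[\Phi_2]-\int\nabla\Phi_1(\hat\xi)\cdot K(\hat\xi,\xi)\dd\rho(\hat\xi).
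\end{gather*}

\paragraph{Solutions.}
In a \emph{solution}, $v$ is continuous, $f,g,\rho$ are curves of probability measures, $\Phi_2$ is a curve, and the potentials $\Theta,\Psi,\Phi_1$ are regular.
The equation for a potential, together with its gradient, is imposed on the support of $g$ or $\rho$, respectively.
We allow an additive function of $t$ in these equations, since it is removed by adding to the potential a primitive that vanishes at $T$.

We denote by $f_2$ the conditional distribution of $\theta$ given $\zeta$ under $f$, and by $g_2$ that of $\psi$ given $\xi$ under $g$.
Their means are:
\[
\bar\theta(t,\zeta)=\int\theta\,f_2(t,\zeta,\mathrm d\theta),\qquad\bar\psi(t,\xi)=\int\psi\,g_2(t,\xi,\mathrm d\psi).
\]
Such a mean is called smooth if it has a smooth version, which is then the one we use.

\begin{theorem}\label{Th:Main}
Let $P,J^L,J^F,\tilde m$ be of class $C^\infty$ and let $\rho_0$ be a compactly supported probability density.
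Solutions are understood as above, and corresponding solutions have the same control $v$.
\begin{enumerate}
\item[(a)] For each solution of Option 1 with smooth $\bar\theta$ there is a solution of Option 2, and for each solution of Option 2 there is a solution of Option 1 with smooth $\bar\theta$, such that for all $t$:
\begin{equation}\label{Eq:RelA}
f=g\,f_2,\qquad\nabla_{\xi,\psi}\Theta=-\bar\theta\quad\text{on }\supp g(t).
\end{equation}
\item[(b)] For each solution of Option 2 with smooth $\bar\psi$ that satisfies the variance condition:
\begin{equation}\label{Eq:Var}
\int|\psi|^2\,g_2(t,\xi,\mathrm d\psi)=|\bar\psi(t,\xi)|^2\quad\text{for all $t$ and almost all $\xi$ under }g(t),
\end{equation}
there is a solution of Option 3, and for each solution of Option 3 there is such a solution of Option 2, such that for all $t$:
\begin{equation}\label{Eq:RelB}
g=\rho\,g_2,\qquad\nabla_\xi\Psi=-\bar\psi\quad\text{on }\supp\rho(t).
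\end{equation}
The leader's multipliers are linked by:
\begin{equation}\label{Eq:RelC}
\Phi_1=\Theta(t,\xi,-\nabla\Psi),\qquad\Phi_2=\dv\big(\rho\,\nabla_\psi\Theta(t,\xi,-\nabla\Psi)\big).
\end{equation}
\end{enumerate}
Hence, for solutions with smooth conditional means that satisfy~\eqref{Eq:Var}, the three optimality systems are equivalent.
\end{theorem}

Condition~\eqref{Eq:Var} is (15) of~\cite{HST}, and~\eqref{Eq:RelA} and~\eqref{Eq:RelB} are the relations (16a)--(16d) there.
We comment on the hypotheses before turning to the proof.

Smoothness of the conditional means costs nothing, because~\eqref{Eq:RelA} and~\eqref{Eq:RelB} force it when the potentials are regular.
Compactness of the supports serves to justify the integrals and to cut off vector fields.
Read formally, the proof therefore has the same scope as the one in~\cite{HST}.

The restriction to the support cannot be dropped.
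Take $n_F=1$, $P=0$, $J^L=0$, and let $F=F(\xi)$ vanish near $\supp\rho_0$ and equal $-\gamma(\xi-\xi_*)^2/2$ near a distant point $\xi_*$.
Followers at rest, with $v=\psi=\theta=0$, solve Option~1.
A regular solution of~\eqref{Eq:MOO2} on all of $\R$ would have $\partial_\xi\Psi(t,\xi_*)=0$ and $\partial_\xi^2\Psi(t,\xi_*)=\gamma\tan(T-t)$, which is impossible for $T\ge\pi/2$.

\subsection{Proof of Theorem~\ref{Th:Main}}

Step 1 proves (a). Steps 2 and 3 prove (b).
Whenever Lemma~\ref{Lem:Char}(i) is used, the ball contains all supports.

\medskip
\emph{Step 1. Options 1 and 2.}
By Lemma~\ref{Lem:Char}(iii), Equation~\eqref{Eq:OOM1} says that $f$ is the law of a bounded random solution of:
\begin{equation}\label{Eq:Path}
\dot\zeta=b,\qquad\dot\theta=-\D b^\top\theta-\nabla s.
\end{equation}
Given a solution of Option~2, let $\zeta(t)$ be a random characteristic of $b$ with law $g$, and put $\theta(t)=-\nabla\Theta(t,\zeta(t))$.
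By Lemma~\ref{Lem:Char}(ii) this pair solves~\eqref{Eq:Path}.
The control equation and the boundary conditions carry over, so its law solves Option~1 and satisfies~\eqref{Eq:RelA}.

Conversely, let $f$ solve Option~1. Its $\zeta$-marginal $g$ solves~\eqref{Eq:OMO1}.
With $b$ and $s$ computed from $f$, Lemma~\ref{Lem:Char}(i) gives a solution of~\eqref{Eq:OMO2} with:
\[
\Theta(T,\xi,\psi)=-\psi\cdot\bar\theta_2(T,\xi,0).
\]
Let $e(t)=\theta(t)+\nabla\Theta(t,\zeta(t))$.
Since $\psi(T)=\theta_1(T)=0$, we have $\E[e(T)\,|\,\zeta(T)]=0$.
By Lemma~\ref{Lem:Char}(ii), $\dot e=-\D b^\top e$, so $e(t)=M(t)e(T)$ with a matrix $M(t)$ determined by $\zeta(T)$.
As $\zeta(t)$ and $\zeta(T)$ determine each other, $\E[e(t)\,|\,\zeta(t)]=0$, which is~\eqref{Eq:RelA}.
The integrands in $s$ and in~\eqref{Eq:OOM2} and the condition $\theta_2(0)=0$ are linear in $\theta$.
We may thus replace $\theta$ by $\bar\theta=-\nabla\Theta$ in them, and $(v,g,\Theta)$ solves Option~2.

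\medskip
\emph{Step 2. The followers in Options 2 and 3.}
Suppose that $g$ has $\xi$-marginal $\rho$ and lives on the graph $\psi=q(t,\xi)$ of a smooth field $q$. Put:
\[
u_q=K[\rho]-\frac q\gamma,\qquad\sigma_q=F+\frac{|q|^2}{2\gamma}+\int q(\hat\xi)\cdot K(\hat\xi,\xi)\dd\rho(\hat\xi).
\]
From~\eqref{Eq:G}, where the two terms $\D q^\top q/\gamma$ on the right below cancel, we get:
\begin{equation}\label{Eq:Graph}
b(t,\xi,q)=\big(u_q,\ -\D u_q^\top q-\nabla\sigma_q\big).
\end{equation}
If moreover $q=-\nabla\Psi$ on $\supp\rho$, completing the square shows that~\eqref{Eq:MOO2} is the equation:
\begin{equation}\label{Eq:HJ}
\partial_t\Psi+u_q\cdot\nabla\Psi=\sigma_q-\tfrac1{2\gamma}|q+\nabla\Psi|^2.
\end{equation}

Let $g$ come from a solution of Option~2 as in (b).
Condition~\eqref{Eq:Var} reads $\int|\psi-\bar\psi|^2\dd g=0$, so $g$ lives on the graph of $q=\bar\psi$.
By~\eqref{Eq:Graph}, along a characteristic in the support, $\dot\xi=u_q$ and $\psi$ solves~\eqref{Eq:Adj} with $a=u_q$, $r=\sigma_q$ and $\psi(T)=0$.
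Let $\Psi$ solve $\partial_t\Psi+u_q\cdot\nabla\Psi=\sigma_q$ with $\Psi(T)=0$.
By Lemma~\ref{Lem:Char}(ii), $-\nabla\Psi(t,\xi(t))$ solves the same terminal value problem as $\psi(t)$, so the two agree.
This is~\eqref{Eq:RelB}, and it gives $u=u_q$ on the support and hence~\eqref{Eq:MOO1}.
The square in~\eqref{Eq:HJ} vanishes on the support together with its gradient, so~\eqref{Eq:MOO2} holds.

Conversely, let $(\rho,\Psi)$ come from a solution of Option~3.
Put $q=-\nabla\Psi$ and let $\xi(t)$ be a random characteristic of $u=u_q$ with law $\rho$.
Let $g$ be the law of $(\xi(t),q(t,\xi(t)))$.
By~\eqref{Eq:HJ}, Lemma~\ref{Lem:Char}(ii) and~\eqref{Eq:Graph}, this pair is a characteristic of $b$ ending in $\psi=0$.
So $g$ satisfies~\eqref{Eq:OMO1},~\eqref{Eq:Var} and~\eqref{Eq:RelB}.

\medskip
\emph{Step 3. The leader in Options 2 and 3.}
Fix $g,\rho,\Psi$ related as in Step~2, and let $\xi\in\supp\rho(t)$.
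We use the offset $\chi=\psi+\nabla\Psi$ from the graph and the derivative $\cD=\partial_t+b\cdot\nabla_\zeta$.
Characteristics in the support stay on the graph, so $\cD\chi=0$ at $\chi=0$.
Since $b$ is affine in $\psi$, with linear part $-(\psi/\gamma,\ \D K[\rho]^\top\psi)$, it follows that:
\begin{equation}\label{Eq:Dchi}
\cD\xi=u-\chi/\gamma,\qquad\cD\chi=-\D u^\top\chi.
\end{equation}
For any regular $\Theta$, define $\Phi_1$, $\eta$ and $\Phi_2$ by Taylor expansion in $\chi$:
\begin{equation}\label{Eq:Taylor}
\Theta=\Phi_1(t,\xi)-\eta(t,\xi)\cdot\chi+O(|\chi|^2),\qquad\Phi_2=-\dv(\rho\eta).
\end{equation}
This is~\eqref{Eq:RelC}.
Every regular pair $(\Phi_1,\eta)$ occurs, namely for $\Theta=\Phi_1-\eta\cdot\chi$.
On the graph we have $\theta=-\nabla\Theta=(\nabla^2\Psi\,\eta-\nabla\Phi_1,\ \eta)$.
Inserting this and $\hat\psi=-\nabla\Psi(\hat\xi)$ into~\eqref{Eq:G} gives, up to terms independent of $\zeta$:
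\[
\hat\theta\cdot G(\hat\zeta,\zeta,v)=-\nabla\Phi_1(\hat\xi)\cdot K(\hat\xi,\xi)+\eta(\hat\xi)\cdot\nabla_{\hat\xi}\big[\nabla\Psi(\hat\xi)\cdot K(\hat\xi,\xi)-\psi\cdot K(\xi,\hat\xi)\big].
\]
The bracket equals $B(\xi,\hat\xi)-\chi\cdot K(\xi,\hat\xi)$.
Since $\langle\Phi_2,\varphi\rangle=\int\eta\cdot\nabla\varphi\dd\rho$, integration yields $s=s_1-\chi\cdot K[\Phi_2]+c(t)$.
By~\eqref{Eq:Dchi}, $\cD$ maps the Taylor remainder to $O(|\chi|^2)$, and we obtain:
\begin{equation}\label{Eq:Master}
\cD\Theta-s=\big(\partial_t\Phi_1+u\cdot\nabla\Phi_1-s_1-c(t)\big)-\chi\cdot\big(\cL_u\eta-K[\Phi_2]+\tfrac1\gamma\nabla\Phi_1\big)+O(|\chi|^2).
\end{equation}

Derivatives along the graph impose no further condition, by Lemma~\ref{Lem:Char}(iv).
Hence~\eqref{Eq:OMO2} and its gradient hold on $\supp g$ if and only if~\eqref{Eq:MOO3} and:
\begin{equation}\label{Eq:Eta}
\cL_u\eta=K[\Phi_2]-\tfrac1\gamma\nabla\Phi_1
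\end{equation}
hold on $\supp\rho$.
Because $\theta_2=\eta$, the control equations~\eqref{Eq:OOM2} and~\eqref{Eq:MOO5} are identical.
The boundary conditions on $\Theta$ read $\Phi_1(T)=0$ and $\eta(0)=0$ on $\supp\rho_0$.

It remains to apply Lemma~\ref{Lem:Disp} with $a=u$ and $z$ the right-hand side of~\eqref{Eq:Eta}.
Starting from Option~2, it turns~\eqref{Eq:Eta} into~\eqref{Eq:MOO4} with $\Phi_2(0)=0$, so Option~3 is solved.
Starting from Option~3, it provides an $\eta$ with $\Phi_2=-\dv(\rho\eta)$ that satisfies~\eqref{Eq:Eta} and the initial condition.
Then $\Theta=\Phi_1-\eta\cdot\chi$ solves Option~2.\qed

\section{Outlook}

For the regular, compactly supported solutions considered here, the three optimality systems describe the same characteristics.
Part~(a) of Theorem~\ref{Th:Main} does not use the variance condition, so Options~1 and~2 stay equivalent in this class when followers with different multipliers meet.
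It would be interesting to know which weak form of Option~3 corresponds to them in that case.
The convergence of optimizers of~\eqref{Eq:Game} as $N\to\infty$ is a separate question.

\appendix
\section{Optimality Systems}\label{Sec:App}

The maximum principle for the followers in~\eqref{Eq:Game} gives $w_i=-\psi_i/\gamma$ and $\dot\zeta_i=\frac1N\sum_jG(\zeta_i,\zeta_j,v)$ with $\psi_i(T)=0$.
The leader's Hamiltonian is then:
\[
N\Big(J^L+\frac\beta2|v|^2\Big)+\frac1N\sum_{i,j}\theta_i\cdot G(\zeta_i,\zeta_j,v).
\]
Since $\psi_i(0)$ and $\xi_i(T)$ are free, $\theta_{i,2}(0)=\theta_{i,1}(T)=0$.
System~\eqref{Eq:OOM} is the one satisfied by the empirical measure of the pairs $(\zeta_i,\theta_i)$.
Options~2 and~3 are the formal stationarity conditions of the time integrals of:
\begin{gather*}
J^L+\tfrac\beta2|v|^2+\langle\partial_tg+\dv(bg),\Theta\rangle,\\
J^L+\tfrac\beta2|v|^2+\langle\partial_t\rho+\dv(u\rho),\Phi_1\rangle+\big\langle\Phi_2,\partial_t\Psi+\tfrac1{2\gamma}|\nabla\Psi|^2+B[\rho]-F\big\rangle.
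\end{gather*}

Our systems~\eqref{Eq:OOM},~\eqref{Eq:OMO} and~\eqref{Eq:MOO} are (33), (34) and (26) of~\cite{HST}.
All numbers and comparisons refer to the arXiv version of November 2020.
Apart from notation and terms that depend only on $t$, the differences are the following.
\begin{itemize}
\item The sign of $\theta$ in (32) and (33) is opposite to the one used in the theorem there. We follow the theorem.
\item The last term of $G_2$ after (17) is printed with a derivative in $\xi_j$. The maximum principle gives a derivative in $\xi_i$, as in (9b) there and in~\eqref{Eq:G}.
\item In (26c) the term $B[\Phi_2]$ has the opposite sign. Varying $\rho$ in the second Lagrangian above, and using the symmetry of $B$, gives the sign in~\eqref{Eq:MOO3}. This term vanishes in the case $P=0$ computed in~\cite{HST}.
\item Boundary conditions for $\theta$ and $\Theta$ are not listed there. We read the end conditions in (18) as those of (17) and use the corresponding transversality conditions.
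\end{itemize}

\end{document}
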